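# The Price of Replicating a Track Record

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the returns of a fund form a stationary, serially dependent process. We ask what it costs to keep pace, over all holding periods at once, with a process having exactly the law of those returns, jointly with a benchmark. Trading takes place in a market that may be incomplete. Under boundedness and mixing conditions, we find the exact trade-off between cost and replication error. A bounded error is attainable at any cost per period above a number $\alpha(0)$, and at none below it. This number is the largest margin by which an investor with power utility prefers the fund to the best trading strategy. It is also the exponential growth rate of Dybvig's distributional price as the horizon increases. An error of $b\log T$ over $T$ periods has critical cost $\alpha(b)$, given by the same formula with the utility index applied to the fund shifted by $b$. A single option strategy, which uses no knowledge of any distribution, attains the trade-off for every fund and every $b>0$.

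**Keywords and phrases:** distributional replication; hedge fund replication; coupling; large deviations; universal portfolio.

**JEL classifications:** primary G11; secondary C14, C22.

## 1 Introduction

Suppose that we are given the law of a fund's gross returns $Y_1,Y_2,\ldots$, and a market in which to trade. We wish to find a trading strategy, and a process with the law of the fund's returns, such that the strategy never falls far behind the process. We call such a process a *copy* of the fund. A copy shares every statistical feature of the fund's track record, including its autocorrelations, its drawdowns and its conditional distributions given its own past. We may also require it to have the correct joint law with a benchmark. In this paper we determine how closely a copy can be tracked at a given cost.

The one-period version of this problem is well understood. Dybvig (1988) showed that in a complete market the cheapest payoff with a given distribution is ordered inversely to the state price density. Amin and Kat (2003) used the resulting price to evaluate hedge funds, and Kat and Palaro (2005) added a constraint on the joint distribution with an index. Bernard et al. (2015) study constraints of this kind, and Bernard and Sturm (2022) treat incomplete markets. All of these papers concern a payoff at a single date.

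Our starting point is Beare (2009), who estimates the cheapest replicating portfolio of options from iid data. He observes that low cost and accurate replication are competing goals, and he closes with two open problems. The first is serial dependence, under which matching the unconditional distribution is no longer enough. The second is joint replication, where the obstacle is that options on individual assets span few multivariate payoffs.

We show that these questions have a common answer when error is measured on cumulative returns. Write $C_\tau(V)=\tau\log EV^{1/\tau}$ for the log certainty equivalent of a payoff $V$ under relative risk aversion $1-1/\tau$. Let $c^Y(\tau)$ be the long-run growth rate of this quantity for the fund, and let $c^*(\tau)$ be the best rate obtainable by trading. When there is no benchmark, our formula is

$$\alpha(b)=\sup_{\tau\le -b\ \text{or}\ \tau>0}\{c^Y(\tau+b)-c^*(\tau)\}.$$

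At any cost per period above $\alpha(b)$, the largest error over $T$ periods can be held to $(b+o(1))\log T$, and to a constant if $b=0$. At any lower cost, no strategy and no copy can do better. With a benchmark the same holds, except that investors may deflate their wealth by a function of the benchmark's path.

Three consequences stand out. First, quantile functions disappear from the price, and an incomplete market matters only through the certainty equivalents that it offers. Second, the certainty equivalents in question are, in the iid case, the manipulation-proof performance measures of Goetzmann et al. (2007). Foster and Young (2010) showed that an unskilled manager can mimic a skilled one by accepting a risk of ruin. We find that, apart from a boundary case, these measures decide when a finite reserve allows exact mimicry forever with no risk of ruin. Third, one strategy serves for all funds, so the trader does not need to estimate the target distribution.

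The closest mathematical precedent is due to Aubrun and Nechita (2009). They showed that strict inequalities between the moment generating functions, means and extremes of two bounded variables imply stochastic dominance between long iid sums. Fritz (2020) extended this to ordered groups, and Mu et al. (2021) proved an analogue for Blackwell's order. The case $b=0$ of our result, with iid data and no benchmark, lies close to this work. Those papers compare two given iid sequences at a terminal date. They do not treat trading strategies, dependence, joint laws or the trade-off for $b>0$.

Other ingredients also have precedents. Our lower bound adapts the idea, due to Bártfai (1966) and Erdős and Rényi (1970), of distinguishing random walks by their extreme increments over short windows. Power utility has been linked to the probability of missing or exceeding a target growth rate by Stutzer (2003), Pham (2003), and Hata, Nagai and Sheu (2010). Our distribution-free strategy uses the mixing devices of Cover (1991) and Herbster and Warmuth (1998).

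Section 2 defines the problem and the function $\alpha$. Section 3 contains the main theorem, section 4 applies it to option markets, and section 5 concludes. Proofs are in the appendix. Each numbered assumption remains in force once it has been stated.

## 2 Replicating Strategies

Let $X=(X_t)_{t\ge1}$ record what the trader observes, with values in a standard Borel space $\mathcal X$. Let $\Theta$ be the set of one-period payoff functions that can be bought for at most one dollar. All amounts are measured relative to a cash account.

**Assumption 2.1.** $\Theta$ is a convex set of Borel functions $\mathcal X\to(0,\infty)$ containing the constant 1. The process $X$ is stationary. The benchmark $Z_t$ is a fixed Borel function of $X_t$ with values in a finite set $\mathcal Z$, each taken with positive probability. The fund is the law of a stationary process $(Z_t,Y_t)$ whose first coordinate has the law of the benchmark, and $|\log Y_t|\le K$ for a constant $K$.

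**Assumption 2.2.** There is a constant $\kappa\ge1$ such that, for each of the processes $X$ and $(Z,Y)$,

$$\kappa^{-1}P(A)P(B)\le P(A\cap B)\le\kappa P(A)P(B)$$

whenever, for some $t$, the event $A$ depends on the process up to date $t$ and $B$ depends on it after date $t$.

**Remark 2.1.** The benchmark might be an index return, capped and rounded to the nearest basis point. A constant $Z$ means that there is no benchmark. Prices that vary over time can be included in $X_t$.

**Remark 2.2.** Assumption 2.2 holds for iid sequences, and for Markov chains whose transition density relative to the stationary law is bounded and bounded away from zero. It also holds for hidden Markov models driven by such chains, with arbitrary emission laws. These include regime-switching volatility models with positive transition probabilities.

The trader may randomize using iid uniform variables $U_1,U_2,\ldots$, independent of $X$.

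**Definition 2.1.** A *strategy* is a sequence of Borel functions $g_t(h,x)$ such that $g_t(h,\cdot)\in\Theta$ for each history $h\in\mathcal X^{t-1}\times[0,1]^t$. Its wealth is given by $V_0=1$ and

$$V_t=V_{t-1}\,g_t(X_1,\ldots,X_{t-1},U_1,\ldots,U_t,X_t).$$

We write $\mathcal V_n$ for the set of attainable variables $V_n$. Dividing wealth among finitely many strategies gives a strategy, as does choosing among them at random.

**Definition 2.2.** A *copy* is a process $Y$, defined on an extension of the probability space of $(X,U)$, such that $(Z,Y)$ has the law of the fund. Put $W_0=1$ and $W_t=Y_1\cdots Y_t$. The *replication error* of a strategy and a copy at *cost* $a\in\mathbb R$ is

$$M_T(a)=\max_{0\le s\le t\le T}\Big\{\log\frac{W_t}{W_s}-\log\frac{V_t}{V_s}-a(t-s)\Big\}.$$

To interpret this, consider an account that starts with one dollar and follows the strategy. In each period its sponsor scales it by $e^a$, and then withdraws anything in excess of $W_t$. If $\tilde V_t$ is the balance, then $M_T(a)=\max_{t\le T}|\log W_t-\log\tilde V_t|$. With iid data, repeatedly buying a one-period replicating portfolio of price $e^a$ gives $M_T(a)=0$. Our question is how far the cost falls when some error is allowed.

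For a nonnegative variable $V$, put

$$C_\tau(V)=\tau\log EV^{1/\tau}\quad(\tau\ne0),\qquad C_0(V)=\log\operatorname{ess\,inf}V.$$

Conditional versions are defined using conditional laws. The map $\tau\mapsto C_\tau(V)$ is nonincreasing on $(-\infty,0]$ and on $(0,\infty)$. Its values on the first interval do not exceed those on the second.

For $b\ge0$ let $D_b=(-\infty,-b]\cup(0,\infty)$. Write $Z^n=(Z_1,\ldots,Z_n)$. For $\tau\in D_b$, define

$$A_n(b,\tau)=\sup_H\Big\{C_{\tau+b}(HW_n)-\sup_{V\in\mathcal V_n}C_\tau(HV)\Big\}.$$

Here $H$ ranges over *deflators*: nonnegative functions of $Z^n$ that are not identically zero, and are strictly positive if $\tau\le0$. When there is no benchmark, $H$ cancels. The quantity $A_n$ depends only on $\Theta$ and the laws of $X$ and $(Z,Y)$.

Our first result gives a second expression for $A_n$. We write $\|F\|_p=(EF^p)^{1/p}$, with the usual limits at $p=\pm\infty$, and read $1/0$ as $\infty$.

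**Theorem 2.1.** *For $b\ge0$ and $\tau\in D_b$,*

$$A_n(b,\tau)=\inf_{V\in\mathcal V_n}\log\big\|\exp\{C_{\tau+b}(W_n\mid Z^n)-C_\tau(V\mid Z^n)\}\big\|_{1/b}.$$

*Moreover, $A_n(b,\tau)/n$ has a limit in $[-\infty,K]$. If $X$ and $(Z,Y)$ are iid sequences, then $A_n=nA_1$.*

**Definition 2.3.** The *critical cost* is $\displaystyle\alpha(b)=\sup_{\tau\in D_b}\lim_{n\to\infty}A_n(b,\tau)/n$.

Monotonicity of $C_\tau$ shows that $\alpha$ is nonincreasing.

## 3 Cost and Replication Error

We can now state the main result.

**Theorem 3.1.** *Let $a\in\mathbb R$ and $b>0$.*

*(i) If $a>\alpha(0)$, there are a strategy, a copy and a constant $B$ such that $\sup_TM_T(a)\le B$ almost surely. If $a<\alpha(0)$, there are not.*

*(ii) If $a>\alpha(b)$, there are a strategy and a copy such that*

$$\limsup_{T\to\infty}\frac{M_T(a)}{\log T}\le b\quad\text{almost surely.}$$

*(iii) If $a<\alpha(b)$, then for every strategy and every copy,*

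$$\liminf_{T\to\infty}\frac{M_T(a)}{\log T}\ge b\quad\text{almost surely.}$$

**Remark 3.1.** The shift from $\tau$ to $\tau+b$ comes from Hölder's inequality. Roughly, an error of $b\log T$ corresponds to a bound on the moment of order $1/b$ of $W/V$ over each window. For $\tau>0$ we have $\|W\|_{1/(\tau+b)}\le\|V\|_{1/\tau}\|W/V\|_{1/b}$, and there is a similar inequality for negative moments. The theorem says that these inequalities, applied to deflated wealth, are the only obstructions to replication.

**Remark 3.2.** Getmansky, Lo and Makarov (2004) model reported log returns as a finite moving average of true log returns, with weights summing to one. This changes $\log W_t$ by a bounded amount. Theorem 3.1 therefore holds for the reported series, with the same $\alpha$, whenever the true series satisfies our assumptions.

Next we relate $\alpha(0)$ to the classical price. Let $p_T$ be the infimum of the numbers $v$ such that $vV_T\ge W_T$ almost surely for some strategy and some copy. In a complete atomless market with no benchmark, this is Dybvig's price for the distribution of $W_T$.

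**Theorem 3.2.** *As $T\to\infty$, $T^{-1}\log p_T\to\alpha(0)$.*

Thus matching the whole track record with bounded error has the same critical cost per period as matching the terminal distribution alone.

Definition 2.2 allows a copy to depend on future market data, which makes the negative parts of Theorem 3.1 stronger. A sponsor who wants to quote the copy as a share price needs more. Call a copy *nonanticipative* if each $Y_t$ is a function of $(X_s,U_s)_{s\le t}$ and of auxiliary variables independent of $(X,U)$.

**Theorem 3.3.** *Suppose either that there is no benchmark, or that $X$ and $(Z,Y)$ are iid sequences. Then the copies in parts (i) and (ii) of Theorem 3.1 may be chosen to be nonanticipative.*

**Remark 3.3.** In either case, if $\alpha(0)<0$, a manager with capital $e^B$ and no private information can quote a share price $W_t$ with exactly the fund's law. The share can be redeemed at any date, because $e^BV_t\ge W_t$ for all $t$. If $\alpha(0)>0$, Theorem 3.2 shows that no finite capital suffices.

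## 4 Track Record Replication Using Options

Consider first joint replication with iid data, where $\Theta$ consists of portfolios of options on individual assets. By Theorem 2.1,

$$\alpha(0)=\sup_{\tau\in\mathbb R}\ \inf_{V\in\mathcal V_1}\ \max_{z\in\mathcal Z}\{C_\tau(Y_1\mid Z_1=z)-C_\tau(V\mid Z_1=z)\}.$$

A different portfolio may be used for each $\tau$, and it is judged by one conditional moment in each benchmark state. No portfolio has to reproduce a conditional distribution. So the limited span of such options does not prevent the joint law from being replicated with bounded error, and the display gives its exact effect on the cost.

In a complete market the formula is explicit.

**Theorem 4.1.** *Suppose that there is no benchmark, that $X$ and $Y$ are iid sequences, and that $X_1$ is atomless. Let $\Theta$ consist of all positive Borel $\theta$ with $E\pi\theta(X_1)\le1$, where $\pi=\pi(X_1)>0$ and $E\pi=1$. Then*

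$$\alpha(b)=\sup_{\tau\le-b\ \text{or}\ \tau\ge1}\{C_{\tau+b}(Y_1)+C_{1-\tau}(\pi)\}.$$

*If $\log\pi$ is normal with variance $s^2>0$ and $Y_1$ is not constant, then $\alpha(0)<\log p_1$.*

**Remark 4.1.** In a Black-Scholes market with Sharpe ratio $s$, the one-period price therefore overstates the critical cost of every bounded risky iid fund. For instance, let $s=0.12$ per month, and let $\log Y_t=m\pm0.02$ with equal probabilities. One-period replication costs at most one dollar only for $m$ up to about $0.171\%$. Replication with bounded error is possible at zero cost for $m$ up to about $0.220\%$.

**Remark 4.2.** In a Black-Scholes market, a fund with constant log excess return $m\in(0,s^2/2)$ has $\alpha(b)=m-s^2b/(2+2b)$. At zero cost, the infimum of the attainable coefficients of $\log T$ is $2m/(s^2-2m)$.

We return to the general setting and suppose that the trader knows none of the distributions involved.

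**Assumption 4.1.** There is a countable set $\Theta_0\subseteq\Theta$ such that each $\theta\in\Theta$ is the pointwise limit of a sequence in $\Theta_0$.

This holds whenever the payoffs are continuous functions on a closed subset of a Euclidean space. In particular it holds for portfolios of puts and calls, as in the sieves of Beare (2009).

**Theorem 4.2.** *There is a strategy, depending only on $\Theta$, with the following property. For every market law, benchmark and fund satisfying Assumptions 2.1 and 2.2, every $b>0$ and every $a>\alpha(b)$, there is a copy such that $\limsup_TM_T(a)/\log T\le b$ almost surely.*

**Remark 4.3.** By Theorem 3.1(iii), knowledge of the distributions cannot lower the critical cost for any $b>0$. The distributions are used to construct the copy, but not to trade.

## 5 Conclusion

We have found the critical cost of replicating a serially dependent track record, jointly with a benchmark, at each level of error from bounded to logarithmic. It is determined by power utility comparisons between the fund and the market.

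Several questions remain. We do not treat the boundary case $a=\alpha(b)$. We also give no useful bound on the constant $B$, which our construction makes very large. Assumption 2.2 excludes standard GARCH models, and under weaker mixing, rare volatility episodes may change the coefficient of $\log T$. Finally, when there is both a benchmark and serial dependence, we do not know the critical cost of a nonanticipative copy.

## A Mathematical Appendix

Say that one probability measure is *within a factor $c$* of another if it has a density with respect to it taking values in $[1/c,c]$. Such a change of measure alters $C_\tau$ by at most $|\tau|\log c$. By a monotone class argument, Assumption 2.2 says that the joint law of past and future is within a factor $\kappa$ of the product of their laws. The same is then true of $(X,U)$. We record two consequences.

Let $\mathcal F_s$ and $\mathcal G_s$ be generated by $(X,U)$ and by $(Z,Y)$, respectively, up to date $s$. For a deflator $H$ on $\mathcal Z^n$, put $m(H)=\sup_{V\in\mathcal V_n}C_\tau(HV)$ and $H^{(s)}=H(Z_{s+1},\ldots,Z_{s+n})$. The continuation of a strategy after a fixed history is itself a strategy. Hence, almost surely,

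$$\begin{aligned}C_\tau(H^{(s)}V_{s+n}/V_s\mid\mathcal F_s)&\le m(H)+|\tau|\log\kappa,\\ C_\sigma(H^{(s)}W_{s+n}/W_s\mid\mathcal G_s)&\ge C_\sigma(HW_n)-|\sigma|\log\kappa.\end{aligned}\tag{A.1}$$

For $z\in\mathcal Z^n$, let $\mu_z$ and $\nu_z$ be the laws of $(X_t,U_t)_{t\le n}$ and $(Y_t)_{t\le n}$ given $Z^n=z$. Every such $z$ has positive probability. Fix $L>0$ with $e^L\ge\kappa^4$. The joint law of a process before, on and after an interval is within a factor $\kappa^2$ of the product of the three laws. Conditioning on everything outside the interval, and on the benchmark inside it, therefore gives a law within a factor $\kappa^4$ of $\mu_z$ or $\nu_z$. Averaging and the chain rule yield the following property.

**(P)** Take $N$ disjoint intervals of dates. Given all of $Z$, and the values of $(X,U)$ at any set of other dates, the law of $(X,U)$ on these intervals is within a factor $e^{NL}$ of the product of the corresponding $\mu_z$. The same holds for $Y$ and the $\nu_z$.

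We write $w_n(\sigma,z)=C_\sigma(W_n\mid Z^n=z)$.

**Proof of Theorem 2.1.** Put $\sigma=\tau+b$, $\omega=\exp w_n(\sigma,Z^n)$ and $v=\exp C_\tau(V\mid Z^n)$. Then $C_\sigma(HW_n)=C_\sigma(H\omega)$ and $C_\tau(HV)=C_\tau(Hv)$. Hölder's inequality gives

$$C_\sigma(H\omega)-C_\tau(Hv)\le\log\|\omega/v\|_{1/b}.$$

For $\tau>0$, apply it to $H\omega=(Hv)(\omega/v)$. For $\tau\le-b$, apply it to $(Hv)^{-1}=(H\omega)^{-1}(\omega/v)$, using $|\tau|=|\sigma|+b$. The inequality is trivial if $v$ vanishes somewhere, or is infinite where $H>0$. Thus $A_n$ is at most the stated infimum. Taking $V=1$ shows that $A_n\le nK$.

Conversely, suppose that $\|\omega/v\|_{1/b}\ge e^A$ for all $V$, where $A$ is real. We show that $A_n\ge A$. If $\tau=0$, then $b=0$ and it suffices to take $H=1/\omega$. Otherwise put $x(V)=E[(V/\omega)^{1/\tau}\mid Z^n]$, so that $\omega/v=x(V)^{-\tau}$. Consider the following subsets of $(0,\infty)^{\mathcal Z^n}$:

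$$\mathcal K=\{x:x^\tau\le x(V)^\tau\text{ for some }V\in\mathcal V_n\},\qquad\mathcal O=\{x:\|x^{-\tau}\|_{1/b}<e^A\}.$$

They are nonempty and disjoint. Random choice between strategies shows that $\mathcal K$ is convex. Let $p=-\tau/b$. If $\tau<0$, then $p\ge1$ and $\mathcal O=\{\|x\|_p<e^{-A/\tau}\}$. If $\tau>0$, then $p<0$, the function $\|\cdot\|_p$ is concave, and $\mathcal O=\{\|x\|_p>e^{-A/\tau}\}$. In both cases $\mathcal O$ is open and convex.

Hence there is a nonzero $g$ with $\tau Egx\le\tau Egx'$ for all $x\in\mathcal K$ and $x'\in\mathcal O$. We have $g\ge0$, since $\mathcal O$ is closed under increasing a coordinate when $\tau>0$, and $\mathcal K$ is when $\tau<0$. The exponent conjugate to $p$ is $r=\tau/\sigma$, read as $+\infty$ if $\sigma=0$. Optimizing over $x'$, using the sharpness of Hölder's inequality or its reverse, gives

$$\tau\log Egx\le\tau\log\|g\|_r-A\qquad(x\in\mathcal K).$$

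For $\tau>0$ take $H=g^\tau/\omega$. Then $C_\tau(HV)=\tau\log Egx(V)$ and $C_\sigma(HW_n)=\tau\log\|g\|_r$, so $A_n\ge A$. For $\tau<0$ take $H=(g+\delta)^\tau/\omega$ and let $\delta\downarrow0$. In this case any $V$ for which $x(V)$ has an infinite coordinate has $C_\tau(HV)=-\infty$, and may be ignored.

Applying (A.1) to products of deflators gives

$$A_{n+k}\ge A_n+A_k-(|\sigma|+|\tau|)\log\kappa.$$

If $A_1>-\infty$, Fekete's lemma shows that $A_n/n$ converges. If $A_1=-\infty$, then $m(H)=\infty$ for every one-period deflator. By Assumption 2.2, trading in the first period and then holding cash gives $m(H)=\infty$ for every $n$-period deflator as well. So $A_n=-\infty$ for all $n$.

In the iid case we may take $\kappa=1$, so $A_n\ge nA_1$. Repeating a one-period strategy independently in the infimum formula gives the reverse inequality. □

The proof of Theorem 3.1 uses three lemmas. The first will let us work with finitely many values of $\tau$.

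**Lemma A.1.** *Given $\varepsilon>0$ and $b\ge0$, there are $\ell,h>0$ such that, for all large $n$ and all $z\in\mathcal Z^n$:*

*(i) $w_n(\ell,z)-w_n(-\ell,z)\le\varepsilon n$;*

*(ii) $|w_n(\sigma,z)-w_n(\sigma',z)|\le\varepsilon n$ if $|\sigma-\sigma'|\le h$ and $\sigma,\sigma'$ both lie in $[-\ell,0]$ or both lie in $(0,\ell+b]$.*

**Proof.** Cut $z$ into words $z^{(k)}$ of length $m$ and a remainder. By (P),

$$\Big|w_n(\sigma,z)-\sum_{k\le n/m}w_m(\sigma,z^{(k)})\Big|\le\frac nm|\sigma|L+mK.\tag{A.2}$$

Condition on $Z^m$, and let $f,g$ be the sums of $\log Y_t$ over two adjacent subintervals of $\{1,\ldots,m\}$. By (P), their joint law is at least $c=e^{-4L}$ times the product of their marginal laws. So $\operatorname{Var}(f-g)\ge c(\operatorname{Var}f+\operatorname{Var}g)$, and hence

$$\operatorname{Var}(f+g)\le(2-c)(\operatorname{Var}f+\operatorname{Var}g).$$

For $m=2^j$, induction gives $\operatorname{Var}(m^{-1}\log W_m\mid Z^m)\le K^2(1-c/2)^j$.

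Put $\lambda=\varepsilon/(4L)$. Since $m^{-1}\log W_m$ is bounded, both numbers $m^{-1}w_m(\pm\lambda m,z)$ differ from its conditional mean by $o(1)$ as $j\to\infty$, uniformly in $z$. Fix $m$ such that they differ from each other by at most $\varepsilon/4$, and put $\ell=\lambda m$. By (A.2), the left side of (i) is at most $3\varepsilon n/4+2mK$. This proves (i).

For (ii), choose a new $m$ with $(\ell+b)L/m\le\varepsilon/4$. The finitely many functions $w_m(\cdot,z)$ are uniformly continuous on $[-\ell,0]$ and on $(0,\ell+b]$. Choose $h$ so that they vary by at most $\varepsilon m/4$ over distances at most $h$, and apply (A.2) again. □

The second lemma extends the comparison of Aubrun and Nechita (2009) to positive $b$ and to perturbed laws.

**Lemma A.2.** *Let $\xi,\eta$ be bounded variables, $b\ge0$, $\ell>0$ and $\Delta=(\ell+b)(3L+2)+2$. Suppose that*

$$C_{\tau+b}(e^\xi)+\Delta\le C_\tau(e^\eta)\quad\text{for }\tau\in[-\ell-b,-b)\cup(0,\ell],\tag{A.3}$$

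$$C_{\ell+b}(e^\xi)+\Delta\le C_{-\ell-b}(e^\eta).\tag{A.4}$$

*Then the following holds for all large $N$. Let $Q,Q'$ be the quantile functions of any laws within a factor $e^{NL}$ of the $N$-fold convolutions of the laws of $\xi,\eta$, respectively. If $\Gamma$ is uniform on $(0,1)$, then $\|\exp\{Q(\Gamma)-Q'(\Gamma)\}\|_{1/b}\le1$.*

**Proof.** Let $\zeta$ be bounded, and let $S$ have a law within a factor $e^{NL}$ of its $N$-fold convolution. Let $q$ be any $u$-quantile of $S$, where $u=1-e^{-Nx}$. Since $P(S\ge q)\ge e^{-Nx}$, Markov's inequality gives

$$q/N\le C_\sigma(e^\zeta)+\sigma(x+L)\qquad(\sigma>0).\tag{A.5}$$

We claim that, once $N$ exceeds a threshold depending only on $\zeta$,

$$q/N\ge\inf_{\tau>0}\{C_\tau(e^\zeta)+\tau y\}-1\quad\text{whenever }y=x-L-1>0.\tag{A.6}$$

Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 2.2.19) states that, for iid copies $\zeta_i$ and each real $v$,

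$$N^{-1}\log P(\zeta_1+\cdots+\zeta_N\ge Nv)\to-I(v),\qquad I(v)=\sup_{\gamma\ge0}\{\gamma v-\log Ee^{\gamma\zeta}\}.$$

Let $v$ be the floor of the infimum in (A.6). Then $I(v)\le y$. Since $\zeta$ is bounded, $v$ takes only finitely many values as $y$ varies. For large $N$, uniformly in $y$, we therefore have $P(S\ge Nv)>e^{-N(y+1+L)}=1-u$. So $q\ge Nv$, which proves (A.6).

Now let $q,q'$ be $u$-quantiles of the two laws in the lemma, with $u=1-e^{-Nx}\ge1/2$. We show that

$$(q-q')/N\le bx-1.\tag{A.7}$$

Suppose that $x\le L+1$. Apply (A.5) to $\xi$, and also to $-\eta$ at level $1-u\le1/2$. This gives

$$q/N\le C_{\ell+b}(e^\xi)+(\ell+b)(2L+1),\qquad q'/N\ge C_{-\ell-b}(e^\eta)-(\ell+b)(L+1),$$

and (A.7) follows from (A.4).

Suppose instead that $y=x-L-1>0$. For $\tau>0$ put $\tau'=\min(\tau,\ell)$. We have $C_\tau(e^\eta)\ge C_{\tau'+b}(e^\xi)+\Delta$, by (A.3) if $\tau\le\ell$ and by (A.4) otherwise. Using (A.5) with $\sigma=\tau'+b$,

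$$\begin{aligned}C_\tau(e^\eta)+\tau y&\ge q/N-(\tau'+b)(x+L)+\Delta+\tau'y\\&\ge q/N-bx-(\ell+b)(2L+1)+\Delta.\end{aligned}$$

Now (A.7) follows from (A.6) applied to $\eta$.

Conditions (A.3) and (A.4) are unchanged when $(\xi,\eta)$ is replaced by $(-\eta,-\xi)$. This handles $u\le1/2$, and so

$$Q(u)-Q'(u)\le-b\log\min(u,1-u)-N\qquad(0<u<1).$$

This proves the lemma for $b=0$. For $b>0$, use also $Q-Q'\le NB_0$, where $B_0=\|\xi\|_\infty+\|\eta\|_\infty$. Then

$$Ee^{(Q(\Gamma)-Q'(\Gamma))/b}\le2\int_0^1\min\{e^{-N/b}/u,\,e^{NB_0/b}\}\,du=2e^{-N/b}\Big(1+\frac{N(B_0+1)}b\Big),$$

which is at most one for large $N$. □

The third lemma is a conditional form of the familiar estimate for maximal segment sums; compare Karlin and Dembo (1992). Write $\Phi_J(\zeta)=\max_{0\le i\le j\le J}\sum_{k=i+1}^j\zeta_k$.

**Lemma A.3.** *Let $\zeta_k\in[-\infty,\infty)$ be adapted to a filtration $(\mathcal H_k)$, and let $\rho>0$.*

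*(i) If $E[e^{\zeta_k/\rho}\mid\mathcal H_{k-1}]\le1$ for all $k$, then $\limsup_J\Phi_J(\zeta)/\log J\le\rho$ almost surely.*

*(ii) If $\zeta_k\le B_0$ and $E[e^{\zeta_k/\rho}\mid\mathcal H_{k-1}]\ge e^\delta$ for all $k$, with constants $B_0,\delta>0$, then $\liminf_J\Phi_J(\zeta)/\log J\ge\rho$ almost surely.*

**Proof.** We may take $\rho=1$. In (i), the maximal inequality for nonnegative supermartingales gives $P(\Phi_J>x)\le Je^{-x}$. Take $x=(1+\varepsilon)\log J$ and apply the Borel-Cantelli lemma along powers of two.

In (ii), let $x>0$ and $d=\lceil(x+1)/\delta\rceil$. Stop the submartingale $\exp(\zeta_1+\cdots+\zeta_j-\delta j)$ when the sum first reaches $x$, or at time $d$. If $p$ is the probability of reaching $x$ by then, we obtain $1\le pe^{x+B_0}+e^{-1}$. So $p\ge e^{-x-B_0}/2$. This holds conditionally on the past for each successive stretch of $d$ steps, and hence

$$P(\Phi_J<x)\le\exp(-\lfloor J/d\rfloor e^{-x-B_0}/2).$$

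With $x=(1-\varepsilon)\log J$ and $0<\varepsilon<1$, this is summable in $J$. □

**Proof of Theorem 3.1.** We first prove the existence claims in (i) and (ii) together. Let $b\ge0$, and choose $\varepsilon>0$ with $a-4\varepsilon>\alpha(b)$.

*The strategy.* Take $\ell,h$ from Lemma A.1 and $\Delta$ from Lemma A.2. Choose a finite set $G\subset[-\ell-b,-b]\cup(0,\ell]$ containing $-\ell-b$, such that each $\tau$ in either interval has some $\tau'\in G$ in the same interval with $\tau\le\tau'\le\tau+h$. Fix $n$ so large that Lemma A.1 applies and

$$\varepsilon n\ge\Delta,\qquad(|G|+1)^{1+b}\le e^{\varepsilon n},\qquad\max_{\tau\in G}A_n(b,\tau)<n(a-4\varepsilon).$$

If $b>0$, require also that $\kappa e^{-\varepsilon n/b}\le1/2$.

For each $\tau\in G$, choose $V^\tau\in\mathcal V_n$ making the logarithm in Theorem 2.1 less than $n(a-4\varepsilon)$. For an integer $R\ge2$, put

$$F=\min\Big\{R,\ \frac{1+\sum_{\tau\in G}V^\tau}{|G|+1}\Big\},\qquad c(z)=\max_{\tau\in G}\{w_n(\tau+b,z)-C_\tau(F\mid Z^n=z)\}.$$

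As $R\to\infty$, $C_\tau(F\mid Z^n)$ increases to a limit that is at least $C_\tau(V^\tau\mid Z^n)-\log(|G|+1)$. Also, $\|\max_\tau f_\tau\|_{1/b}\le|G|^b\max_\tau\|f_\tau\|_{1/b}$ for nonnegative $f_\tau$. So we can fix $R$ such that

$$\|e^{c(Z^n)}\|_{1/b}<e^{n(a-3\varepsilon)}.\tag{A.8}$$

Divide time into blocks of $n$ dates. At the start of each block, divide wealth equally among cash and the strategies $V^\tau$, each started afresh. If wealth reaches $R$ times its value at the start of the block, hold cash for the rest of the block. The gross return over block $k$ is at least $F_k$, the value of $F$ computed from that block. The gross return over any subinterval of a block is at least $1/(R(|G|+1))$.

*The copy.* The *type* $z_k\in\mathcal Z^n$ of block $k$ is its benchmark path. Put

$$\eta_k=\log F_k+c(z_k)+2\varepsilon n.$$

Fix a type $z$. Let $\xi$ have the law of $\log W_n$ under $\nu_z$, and let $\eta$ have the law of $\eta_1$ under $\mu_z$. For $\tau,\tau'$ as in the choice of $G$, monotonicity and Lemma A.1(ii) give

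$$C_\tau(e^\eta)\ge C_{\tau'}(e^\eta)\ge w_n(\tau'+b,z)+2\varepsilon n\ge w_n(\tau+b,z)+\varepsilon n.$$

By Lemma A.1(i),

$$C_{-\ell-b}(e^\eta)\ge w_n(-\ell,z)+2\varepsilon n\ge w_n(\ell+b,z)+\varepsilon n.$$

Thus (A.3) and (A.4) hold. Fix $N$ such that the conclusion of Lemma A.2 holds for each of the finitely many types.

By Assumption 2.2, each type occurs infinitely often almost surely. Group the successive blocks of each type into *batches* of $N$, and number all batches in order of completion. The batches are determined by $Z$. We construct $Y$ on one batch at a time, conditionally on $Z$, using independent auxiliary variables.

Let $S'_j$ be the sum of $\eta_k$ over batch $j$. Let $Q'_j$ be its conditional quantile function given $Z$ and the values of $(X,U)$ on earlier batches. The randomized probability integral transform supplies a uniform variable $\Gamma_j$ with $S'_j=Q'_j(\Gamma_j)$. It is independent of the $\sigma$-field generated by $Z$, the earlier batches and the auxiliary variables already used.

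Now take the conditional law, under the fund, of $Y$ on batch $j$ given $Z$ and the values of $Y$ on earlier batches. Let $Q_j$ be the quantile function of the sum of $\log Y_t$ over the batch under this law. Put $S_j=Q_j(\Gamma_j)$, and draw $Y$ on the batch from the same law conditioned on the sum being $S_j$. By induction, $Y$ has the correct conditional law given $Z$, so it is a copy.

By (P), Lemma A.2 applies to $Q_j$ and $Q'_j$. Thus, conditionally on $Z$ and all earlier steps,

$$\|e^{S_j-S'_j}\|_{1/b}\le1.\tag{A.9}$$

*The error.* Put $e_k=c(z_k)+2\varepsilon n-an$. By (A.8), $\|\exp e_k\|_{1/b}\le e^{-\varepsilon n}$. For an interval $I$ of blocks, let

$$\Sigma_I=\sum_{j:\ \text{batch }j\subseteq I}(S_j-S'_j)+\sum_{k\in I}e_k.$$

Given $s\le t$, let $I$ consist of the blocks contained in $(s,t]$. The window meets at most two other blocks. At most $2N$ blocks of each type lie in $I$ and belong to a batch not contained in $I$. The contribution of each of these exceptional blocks is bounded above by a constant. Hence, for a nonrandom $B$,

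$$\log\frac{W_t}{W_s}-\log\frac{V_t}{V_s}-a(t-s)\le B+\Sigma_I.$$

If $b=0$, every term of $\Sigma_I$ is nonpositive, so $M_T(a)\le B$ for all $T$. If $b>0$, condition first on $Z$ and use (A.9). Then use Assumption 2.2 to obtain

$$Ee^{\Sigma_I/b}\le E\exp\Big(\sum_{k\in I}e_k/b\Big)\le(\kappa e^{-\varepsilon n/b})^{|I|}\le2^{-|I|}.$$

A union bound over nonempty intervals gives $P(M_{Jn}(a)>B+x)\le Je^{-x/b}$ for $x>0$. The Borel-Cantelli lemma along powers of two now proves (ii).

*The converse in (i).* If $M_n(a)\le B$ for all $n$, then $W_n\le e^{an+B}V_n$. So $A_n(0,\tau)\le an+B$ for every $n$ and $\tau$, and $\alpha(0)\le a$.

*Proof of (iii).* Since $a<\alpha(b)$, there are $\tau\in D_b$, an integer $n$ and a deflator $H$ such that, with $\sigma=\tau+b$,

$$C_\sigma(HW_n)-m(H)-an>(|\sigma|+|\tau|)\log\kappa+\log2+1.\tag{A.10}$$

This inequality is unaffected by rescaling $H$. Take any strategy and copy, and put $H_k=H^{((k-1)n)}$. In this part of the proof, let

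$$\xi_k=\log\frac{H_kW_{kn}}{W_{(k-1)n}},\qquad\eta_k=\log\frac{H_kV_{kn}}{V_{(k-1)n}}+an.$$

We apply Lemma A.3 to $\xi$ in the filtration $(\mathcal G_{kn})$ and to $\eta$ in $(\mathcal F_{kn})$. The way in which the two processes are coupled is therefore irrelevant.

Suppose that $\tau>0$. Scale $H$ so that $m(H)+an+\tau\log\kappa=0$. By (A.1) and (A.10), conditionally on the respective pasts, $C_\tau(e^{\eta_k})\le0$ and $C_\sigma(e^{\xi_k})\ge1$. The $\xi_k$ are bounded above. On an interval attaining $\Phi_J(\xi)$ every $H_k$ is positive, and cancels from $\xi_k-\eta_k$. Thus, almost surely,

$$M_{Jn}(a)\ge\Phi_J(\xi)-\Phi_J(\eta)\ge(\sigma-\tau-o(1))\log J.$$

Suppose that $\tau\le-b$. Scale $H$ so that $C_\sigma(HW_n)=|\sigma|\log\kappa$. Then $C_\sigma(e^{\xi_k})\ge0$ conditionally on the past, so $\Phi_J(-\xi)\le(|\sigma|+o(1))\log J$. This follows from Lemma A.3(i) if $\sigma<0$, and from $\xi_k\ge0$ if $\sigma=0$. Next put

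$$\eta'_k=\log\{H_k(1+V_{kn}/V_{(k-1)n})\}+an\ge\eta_k.$$

These variables are bounded below. Moving half of one's wealth to cash at date $(k-1)n$ is a strategy, so (A.1) and (A.10) give $C_\tau(e^{\eta'_k})\le-1$ conditionally on the past. Lemma A.3(ii) therefore applies to $-\eta'$ with $\rho=|\tau|$. Almost surely,

$$M_{Jn}(a)\ge\Phi_J(-\eta')-\Phi_J(-\xi)\ge(|\tau|-|\sigma|-o(1))\log J.$$

In both cases the coefficient is $b$. Since $M_T(a)$ is nondecreasing in $T$, (iii) follows. □

**Proof of Theorem 3.2.** If $vV_T\ge W_T$, then $A_T(0,\tau)\le\log v$ for every $\tau$. Thus $\liminf_TT^{-1}\log p_T\ge\alpha(0)$. For each $a>\alpha(0)$, Theorem 3.1(i) gives $\log p_T\le aT+B$ for all $T$. □

**Proof of Theorem 3.3.** We modify the copy constructed above. With no benchmark, the batches are consecutive runs of $nN$ dates, and $\Gamma_j$ can be computed when batch $j$ ends. Draw $Y$ on the first batch using auxiliary variables, and use $\Gamma_j$ to generate $Y$ on batch $j+1$. The result is a nonanticipative copy, and (A.9) holds for $S_{j+1}-S'_j$. The shift changes a sum over consecutive batches by at most $2nNK$, so the error bounds persist.

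In the iid case, $Q_j$ and $Q'_j$ depend only on the type of batch $j$. The returns that the original construction assigns to a batch can therefore be computed when it is completed. Keep a queue for each $z\in\mathcal Z$, initially holding $J_0=n(N|\mathcal Z|^n+1)$ independent draws from $\nu_z$. At date $t$, take the new $Y_t$ from the front of queue $Z_t$. When a batch is completed, append each of its original returns to the queue named by the benchmark value at that return's date.

Fewer than $J_0$ elapsed dates belong to incomplete batches. So no queue runs out, and none holds more than $J_0$ entries. Given $Z$, the entries are independent with the appropriate laws, and their assignment to dates is nonrandom. The new process is thus a nonanticipative copy.

For both the old and the new copy, $\log W_t$ is within a constant of the sum of $S_j$ over the batches completed by date $t$. Their errors therefore differ by a bounded amount. □

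**Proof of Theorem 4.1.** Every $V\in\mathcal V_1$ satisfies $E\pi V\le1$. For $\tau\le0$ or $\tau\ge1$, the reverse Hölder inequality gives

$$C_\tau(V)+C_{1-\tau}(\pi)\le\log E\pi V.\tag{A.11}$$

So $\sup_VC_\tau(V)\le-C_{1-\tau}(\pi)$. If $\tau\ne1$, payoffs proportional to $\max(\pi,\delta)^{\tau/(1-\tau)}$ approach this bound as $\delta\downarrow0$.

For $0<\tau\le1$, use the payoff $\delta+(1-\delta)1_A/E\pi1_A$, where $A\subseteq\{\pi\le\operatorname{ess\,inf}\pi+\delta\}$ has positive probability. When $\tau=1$ this approaches the same bound as $\delta\downarrow0$. When $0<\tau<1$, letting $P(A)\downarrow0$ shows that the supremum is infinite. The formula for $\alpha(b)$ now follows from Theorem 2.1.

In the lognormal case, let $Y^*$ be the nonincreasing function of $\pi$ that has the law of $Y_1$. The rearrangement inequality gives $p_1\ge E\pi Y^*$. With $\gamma=1/\tau$, the expression to be maximized in $\alpha(0)$ is

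$$\gamma^{-1}\log EY_1^\gamma-\frac{s^2}{2(1-\gamma)}.$$

It extends continuously to $[-\infty,1)$ and tends to $-\infty$ as $\gamma\uparrow1$, so it attains its maximum. By (A.11) for $Y^*$, or Jensen's inequality at $\gamma=0$, the maximum is at most $\log E\pi Y^*$. Equality would make $Y^*$ constant or proportional to a nonzero power of $\pi$. Neither is possible, since $Y^*$ is bounded and not constant. □

**Proof of Theorem 4.2.** For each date, fix a countable algebra generating the Borel sets of histories. Call an $n$-period strategy *simple* if at each date it chooses among finitely many members of $\Theta_0$, according to a partition from that algebra. There are countably many simple strategies.

Under any market law satisfying our assumptions, every $V\in\mathcal V_n$ is a limit in probability of payoffs of simple strategies. To see this, enumerate $\Theta_0$ and let $d(\theta,\theta')=E\min\{1,|\theta(X_1)-\theta'(X_1)|\}$. Replace $g_t(h,\cdot)$ by the first member of $\Theta_0$ within distance $\delta$ of it. This choice exists by Assumption 4.1 and is Borel in $h$. By Assumption 2.2, the absolute change in the gross return at date $t$, truncated at one, has mean at most $\kappa\delta$. A further change on a set of histories of probability at most $\delta$ makes the choice simple. Now let $\delta\downarrow0$.

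Fix $b>0$ and $a'\in(\alpha(b),a)$, and consider the proof of Theorem 3.1(ii) at cost $a'$. There $0\notin G$, and $F$ lies between two positive constants. Hence $c(z)$ is continuous under convergence in probability of the $V^\tau$, and (A.8) continues to hold for suitable simple $V^\tau$. The rest of that proof is unchanged.

The resulting strategy is specified by the integers $n,R$ and a finite list of simple strategies. Enumerate all strategies of this form, with wealth processes $V^{(1)},V^{(2)},\ldots$. The list depends only on $\Theta$. We have shown that some $V^{(j)}$ and some copy have an error $M^{(j)}_T(a')$ satisfying the bound in Theorem 3.1(ii).

Keep an account for each strategy on the list, starting with one dollar in the first. At each date $s\ge0$, remove the fraction $\delta_s=1/\log(s+3)$ from every account. Distribute the proceeds among accounts $1,\ldots,s+1$, giving account $i$ a share of at least $2^{-i}$. Only finitely many accounts are in use at each date, so this defines a strategy. For $j\le s<t$, its wealth satisfies

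$$\log\frac{V_t}{V_s}\ge\log\frac{V^{(j)}_t}{V^{(j)}_s}-j\log2-\log\log(s+3)+\sum_{r=s+1}^{t-1}\log(1-\delta_r).$$

Since $\delta_r\to0$, the last sum is at least $-(a-a')(t-s)$ minus a constant. The dates before $j$ contribute an almost surely finite amount. Therefore, almost surely,

$$M_T(a)\le M^{(j)}_T(a')+\log\log(T+3)+O(1),$$

which proves the theorem. □
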